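# The Long-Run Variance of Constant Step-Size SGD: Minimax Rates for Smooth and Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for averaged stochastic gradient descent (SGD) with a constant step size require the long-run variance $\sigma^2$ of the iterates. The best known estimators based on the iterates have mean squared error of order $(\log n)/n$, and they treat SGD as a generic time series with geometrically decaying dependence. We ask whether smoothness of the loss allows one to do better. For analytic, strongly convex losses in dimension $d$, the minimax risk of estimating $\sigma^2$ from the coordinate of interest is shown to be of order $(\log n)^{d/(d+1)}/n$. For $s$ times differentiable gradients and contraction factor $\rho$, the risk is $2\sigma^4\log n/\{ns\log(1/\rho)\}$ to first order. Both upper bounds are attained by a lag-window estimator whose taper solves a small linear program. The parametric rate is therefore unattainable even for analytic losses on the line, although one extra gradient evaluation per step restores it.

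***Keywords:*** stochastic gradient descent, iterated random function, long-run variance, minimax risk, transfer operator, online inference

## 1 Introduction

Suppose that a strongly convex risk $G(\theta)=\mathbb E[g(\theta,X)]$, $\theta\in\mathbb R^d$, is minimized by SGD with a constant step size $\gamma>0$. Given i.i.d. observations $X_1,X_2,\ldots$, the iterates are
$$\theta_k=F_{X_k}(\theta_{k-1}),\qquad F_x(\theta)=\theta-\gamma\nabla g(\theta,x).\tag{1}$$
Fix a linear contrast of the parameter. After a rotation and scaling, it is the first coordinate $Y_k=\theta_k^{(1)}$. The average of $Y_1,\ldots,Y_n$ is asymptotically normal around the stationary mean, with variance $\sigma^2/n$, where
$$\sigma^2=c_0+2\sum_{k\ge1}c_k,\qquad c_k=\mathrm{cov}(Y_0^\circ,Y_k^\circ),$$
and $Y^\circ$ is the stationary version of $Y$.

Li, Lou, Richter and Wu (2026) studied (1) as a nonlinear time series through geometric moment contraction (Wu and Shao, 2004). Adapting a method of Xiao and Wu (2011), they obtained an online estimator of the long-run covariance with mean squared error (MSE) $O((\log n)/n)$. This rate is familiar for series with exponentially decaying autocovariances (Politis and Romano, 1995; Efromovich, 1998). However, SGD is a Markov chain in a fixed dimension, and its update maps are often very smooth. Li et al. use smoothness to expand the bias, but their variance estimator makes no use of it. This raises the question of the present paper: *how accurately do the iterates determine $\sigma^2$, and how does the answer depend on the smoothness of the loss?*

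To our knowledge, existing results do not answer it. For a finite-state chain, MSE $O(1/n)$ is attainable (Agrawal, Prashanth and Maguluri, 2024), but the method stores a value for every state. Löffler and Picard (2018) exploit decaying singular values to estimate transition densities, which SGD need not possess. For decaying step sizes, covariance estimators were developed by Zhu, Chen and Wu (2023) and Wei et al. (2026). Lower bounds in that setting appear in Belomestny, Naumov and Samsonov (2026), who adapt a construction of Ni and Huo. Those bounds compare quadratic problems with nearby curvatures, which for a fixed step size gives only $1/n$.

We show that the minimax MSE is
$$\asymp\frac{(\log n)^{d/(d+1)}}{n}\quad\text{for analytic losses},\qquad\sim\frac{2\sigma^4}{s\log(1/\rho)}\,\frac{\log n}{n}\quad\text{for }C^s\text{ gradients},\tag{2}$$
where $\rho$ is the contraction factor of (1). Theorems 2–4 give the precise statements. Under finite smoothness, the dimension does not affect the leading constant. Under analyticity, it enters the rate.

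*Contributions.* (i) We show that the autocovariances of SGD nearly satisfy a short, stable linear recurrence (Section 2). (ii) We use the recurrence to build an estimator that improves on the rate $(\log n)/n$ for analytic losses (Section 3). (iii) We prove matching lower bounds, using strongly convex problems whose current iterate encodes a long stretch of its own past (Section 4). All proofs are in Appendix A.

*Notation.* The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the $\mathcal L^2$ norm. Let $\Theta$ be the closed unit ball of $\mathbb R^d$ and $\Omega_r=\{z\in\mathbb C^d:\mathrm{dist}(z,\Theta)<r\}$. Constants $c,C>0$ may change between lines. They depend only on the parameters of the class and on quantities declared fixed. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$, and $O(n^{-\infty})$ for a term smaller than every power of $1/n$.

## 2 The Autocovariances of SGD

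A *problem* consists of a loss $g$ and a law for $X$. Fix $\gamma>0$, $\rho\in(0,1)$, $r>0$, $B\ge1$ and an integer $s\ge1$.

**Assumption 1** (Contraction). For every $x$, the map $F_x$ sends $\Theta$ into itself and is $\rho$-Lipschitz on $\Theta$.

**Assumption 2** (Finite smoothness). For every $x$, $F_x\in C^s(\Theta)$, and its derivatives of orders $2,\ldots,s$ are bounded by $B$.

**Assumption 3** (Analyticity). For every $x$, $F_x$ extends holomorphically to $\Omega_r$, where $|F_x|\le B$.

Let $\mathcal P_s$ be the class of problems satisfying Assumptions 1 and 2, and let $\mathcal P_{\rm an}$ be the class satisfying Assumptions 1 and 3.

Assumption 1 makes each sample loss strongly convex. Conversely, suppose that each sample loss is $\mu$-strongly convex and $\Lambda$-smooth, that $\nabla g(0,X)$ is bounded, and that $\gamma<2/\Lambda$. Then Assumption 1 holds after rescaling $\theta$, with $\rho=\max(|1-\gamma\mu|,|1-\gamma\Lambda|)$. In particular, ridge-penalized linear and logistic regression with bounded data belong to $\mathcal P_{\rm an}$ for suitable $\rho,r,B$.

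We use one of two choices of a lag $L$ and an order $J$:
$$\begin{aligned}&\text{for }\mathcal P_s:&&L=\Big\lceil\frac{\log n}{2\log R}\Big\rceil,\quad J=\lceil\sqrt{\log n}\,\rceil,\quad\text{with }R\in(1,\rho^{-s})\text{ fixed};\\&\text{for }\mathcal P_{\rm an}:&&L=J=\lceil C_0(\log n)^{d/(d+1)}\rceil,\quad\text{with }C_0\text{ a large fixed constant}.\end{aligned}\tag{3}$$

**Theorem 1** (A short recurrence). *In either case there are $\tau\in(1,1/\rho)$ and $C$ such that, for all large $n$, every problem in the class admits a polynomial*
$$Q(z)=\sum_{j=0}^JQ_jz^j=\prod_{i=1}^J(1-\lambda_iz),\qquad|\lambda_i|\le\rho,\quad\sum_i|\lambda_i|\le C,$$
*with*
$$\Big|\sum_{j=0}^JQ_jc_{k-j}\Big|\le Cn^{-1/2}\tau^{-(k-L)}\qquad\text{for all }k>L.\tag{4}$$

Thus, up to sampling accuracy, SGD satisfies the Yule–Walker equations of an ARMA$(J,L)$ process. The proof adapts spectral arguments for transfer operators, due to Ruelle (1989) in the smooth case and to Ruelle (1976) and Bandtlow and Jenkinson (2008) in the analytic case. We give the arguments in full because we need bounds that are uniform over the class.

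## 3 A Lag-Window Estimator with a Fitted Taper

Each sample autocovariance included in a lag-window estimator adds about $4\sigma^4/n$ to its variance. Plain truncation needs $\log n/\{2\log(1/\rho)\}$ lags to control the bias. Theorem 1 suggests using about $L$ lags and extrapolating the rest.

Let $\check c_k$ be the sample autocovariances of the first $\lfloor n/\log n\rfloor$ values of $Y$, and let $\hat c_k$ be those of the remaining values. Each block is centered at its own mean and normalized by its own length. For a constant $M$, let $\hat a=(\hat a_0,\ldots,\hat a_J)$ solve the linear program
$$\min_a\ \max_{L<k\le L+J}\Big|\sum_{j=0}^Ja_j\check c_{k-j}\Big|\qquad\text{subject to}\quad\sum_ja_j=1,\quad\sum_j|a_j|\le M.\tag{5}$$
Define
$$\hat\sigma_n^2=\hat c_0+2\sum_{k=1}^{L+2J}w_k\hat c_k,\qquad w_k=\sum_{j\le\min(J,\,L+2J-k)}\hat a_j.\tag{6}$$
The weights equal one up to lag $L+J$. For a given $n$, all inputs to (5) and (6) can be accumulated in one pass with $O(L)$ memory.

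**Theorem 2** (Upper bounds). *Use (3), and fix a sufficiently large $M$. The following bounds hold for all large $n$, uniformly over the class and over the initial point $\theta_0\in\Theta$.*

*(i) On $\mathcal P_{\rm an}$,*
$$\mathbb E(\hat\sigma_n^2-\sigma^2)^2\le C\,\frac{(\log n)^{d/(d+1)}}{n}.$$

*(ii) On $\mathcal P_s$,*
$$\mathbb E(\hat\sigma_n^2-\sigma^2)^2\le\frac{2\sigma^4}{\log R}\,\frac{\log n}{n}+C\,\frac{(\log n)^{3/4}}{n}.$$

Letting $R\uparrow\rho^{-s}$ gives the constant in (2).

**Remark 1** (Matrices and extrapolation). By polarization, the same rates hold for the whole long-run covariance matrix. They also hold for a Richardson–Romberg combination of three chains, as used by Li et al. (2026), provided each chain satisfies our assumptions. Its autocovariance is a sum of three sequences $\ell_i(P_i^kf)$ of the kind treated in Section A.1. The product of the three polynomials satisfies (4) with $(L+2J,3J)$ in place of $(L,J)$, and the proof of Theorem 2 is unchanged.

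## 4 Lower Bounds

In this section $\theta_0=0$. An estimator may know $\gamma$ and the class, but it does not know the problem. Observing the iterates is equivalent to observing the stochastic gradients along the trajectory.

**Theorem 3** (The constant is exact). *For every $\epsilon>0$ there is $c>0$ with the following property. For all large $n$ and every estimator $\tilde\sigma^2$ based on $\theta_1,\ldots,\theta_n$, some problem in $\mathcal P_s$ has $\sigma^2\ge c$ and*
$$\mathbb E(\tilde\sigma^2-\sigma^2)^2\ge\frac{(2-\epsilon)\sigma^4}{s\log(1/\rho)}\,\frac{\log n}{n}.$$

**Theorem 4** (The analytic rate is exact). *The following bounds hold for all large $n$.*

*(i) Every estimator $\tilde\sigma^2$ based on $Y_1,\ldots,Y_n$ satisfies*
$$\sup_{\mathcal P_{\rm an}}\mathbb E(\tilde\sigma^2-\sigma^2)^2\ge c\,\frac{(\log n)^{d/(d+1)}}{n}.$$

*(ii) If $d\ge2$, every estimator based on the full vectors $\theta_1,\ldots,\theta_n$ satisfies the same bound with exponent $(d-1)/d$.*

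Part (i) covers the usual batch-means and lag-window estimators, as well as (6). For $d=1$ it covers every estimator based on the iterates, and the minimax rate is $\sqrt{\log n}/n$. For $d\ge2$, part (ii) shows that the other coordinates can save at most one dimension in the exponent. We do not know whether they save anything.

Both constructions use gradient noise that is almost two-valued, so that the fine position of the current iterate records past noise. A small change in the loss then tilts the next noise variable by the sum of about $L$ earlier ones. This changes about $L$ autocovariances in the same direction, each by an undetectable amount. Smoothness limits how much of the record the loss can read, and so it determines $L$.

**Remark 2** (Relation to moment assumptions). Li et al. (2026) work under moment conditions on $\mathbb R^d$, and we do not claim Theorem 2 in that generality. The lower bound does apply to their setting. In Section A.4 take $d=1$, $\lambda=3/4$ and $q$ small. The losses are then defined on all of $\mathbb R$ and satisfy their Assumptions 1 and 2 with $p=4$, $\gamma\mu=0.24$ and $\gamma L_4=0.3$. Their step-size condition $(1+\gamma L_4)^4<1+4\gamma L_4+4\gamma\mu$ holds. Hence, for a single chain, no estimator based on the iterates improves uniformly on the rate in their Theorem 9(2).

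The logarithms disappear if the gradient can also be evaluated off the trajectory. Fix $p\in(0,1-\rho)$. Run a second chain $\theta_k'$ on the same data, and reset it to $0$ at time $0$ and independently with probability $p$ at each later time. Let $Y'_k$ be its first coordinate, and let $k^*\le k$ be the latest reset time.

**Proposition 1** (One extra gradient per step). *Under Assumption 1, the estimator*
$$\frac2n\sum_{k=1}^n(Y_{k^*}-\bar Y_n)\frac{Y_k-Y_k'}{p(1-p)^{k-k^*}}-\frac1n\sum_{k=1}^n(Y_k-\bar Y_n)^2$$
*of $\sigma^2$ has MSE at most $C/n$, where $\bar Y_n$ is the sample mean.*

This is an online form of the coupling estimators of Glynn and Rhee (2014) and Douc et al. (2022). We include it only to identify the cause of the logarithms in (2).

## Appendix A: Postponed Proofs

Under Assumption 1, two trajectories driven by the same data are within $2\rho^k$ of each other after $k$ steps. Hence there is a unique stationary law $\pi$, and $|c_k|\le C\rho^k$. These facts do not require $F_x$ to be a gradient map. Write $f(\theta)=\theta^{(1)}$ and $P\varphi(\theta)=\mathbb E\varphi(F_X(\theta))$.

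### A.1 Proof of Theorem 1

Let $\ell(\varphi)=\int\varphi\,(f-\pi f)\,d\pi$, so that $c_k=\ell(P^kf)$. We use only that $|\ell(\varphi)|\le C\sup_\Theta|\varphi|$ and $\ell(1)=0$. The function
$$\Gamma(z)=\sum_{k\ge0}c_kz^k$$
is holomorphic for $|z|<1/\rho$ and equals $\ell((I-zP)^{-1}f)$ near zero. The sum in (4) is the $k$th Taylor coefficient of $Q\Gamma$.

**The class $\mathcal P_s$.** It suffices to find $Q$ of bounded degree, with all $|\lambda_i|\le\rho$, such that $Q\Gamma$ is holomorphic and bounded by $C$ on $|z|\le R$. Cauchy's estimate then bounds its $k$th coefficient by $CR^{-k}\le Cn^{-1/2}R^{-(k-L)}$. If $R<1/\rho$, take $Q=1$. Otherwise, enlarging $R$ if necessary, fix
$$1/\rho<R<R_1<R_2<\rho^{-s}.$$

A composition of $m$ update maps has first derivative at most $\rho^m$, and its derivatives up to order $s$ are bounded by a constant depending on $m$. The chain rule gives
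$$\|P^m\varphi\|_{C^s}\le\rho^{sm}\|\varphi\|_{C^s}+C_m\|\varphi\|_{C^{s-1}}.$$
For each $\epsilon>0$ there is a finite-rank operator $\Pi$ on $C^s(\Theta)$ with
$$\|I-\Pi\|_{C^s\to C^s}\le C_1,\qquad\|I-\Pi\|_{C^s\to C^{s-1}}\le\epsilon,$$
where $C_1$ does not depend on $\epsilon$. For instance, apply a bounded extension to periodic functions and take a Fejér mean. Choosing first $m$ and then $\epsilon$, we obtain $P^m=\mathsf A+\mathsf B$, where $\mathsf A=P^m\Pi$ has bounded rank and norm, and $\|\mathsf B\|\le R_2^{-m}/2$.

For $|z|\le R_2$ put $\mathsf M(z)=z^m\mathsf A(I-z^m\mathsf B)^{-1}$. This operator maps into the range $\mathcal W$ of $\mathsf A$. Let $\Delta(z)=\det(I-\mathsf M(z)|_{\mathcal W})$. Since $I-z^mP^m=(I-\mathsf M)(I-z^m\mathsf B)$,
$$(I-zP)^{-1}=\Big(\sum_{i<m}z^iP^i\Big)(I-z^m\mathsf B)^{-1}\big\{I+(I-\mathsf M|_{\mathcal W})^{-1}\mathsf M\big\}.$$
By the Cayley–Hamilton theorem, $\Delta\cdot(I-\mathsf M|_{\mathcal W})^{-1}$ is a polynomial in $\mathsf M$ of bounded degree, with bounded holomorphic coefficients. Therefore $\Delta$ and $\Delta\Gamma$ extend holomorphically to $|z|\le R_2$ and are bounded there by $C$. Also $\Delta(0)=1$.

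By Jensen's formula, $\Delta$ has at most $C$ zeros $z_i$ in $|z|\le R_1$, counted with multiplicity. Put $p_0(z)=\prod_i(z-z_i)$. The function $\Delta/p_0$ is bounded by $C$ on $|z|\le R_2$, by the maximum principle. It has no zero in $|z|\le R_1$, and its modulus at $0$ is at least $c$. Harnack's inequality for $\log(C/|\Delta/p_0|)$ gives $|\Delta/p_0|\ge c$ on $|z|\le R$. Thus $p_0\Gamma$ is holomorphic and bounded there.

Take $Q(z)=\prod_{|z_i|\ge1/\rho}(1-z/z_i)$. Since $\Gamma$ has no pole in $|z|<1/\rho$, the product $Q\Gamma$ is holomorphic on $|z|\le R$. It is bounded by $C$, because $|Q/p_0|\le C$ on $|z|=R$.

**The class $\mathcal P_{\rm an}$.** Cauchy's estimates bound the second derivatives of $F_x$ on $\Omega_{r/2}$. Hence $|F_x(z)-F_x(y)|\le\rho|z-y|+C|z-y|^2$ for $y\in\Theta$ and $|z-y|<r/2$. We may therefore fix $0<r_2<r_1<r$ with $F_x(\Omega_{r_1})\subset\Omega_{r_2}$ for all $x$.

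Let $P$ act on the Hilbert space of square-integrable holomorphic functions on $\Omega_{r_1}$. Cover $\Omega_{r_2}$ by finitely many balls whose concentric doubles are relatively compact in $\Omega_{r_1}$. The functions vanishing to order $m$ at all the centers form a subspace of codimension at most $Cm^d$. On this subspace, the Schwarz lemma gives
$$\|P\varphi\|\le C\sup_{\Omega_{r_2}}|\varphi|\le C2^{-m}\|\varphi\|.$$
So the singular values of $P$ satisfy $s_k\le Ce^{-ck^{1/d}}$.

We use three facts about a trace-class operator $\mathsf T$ with singular values $s_k$ and eigenvalues $\lambda_k$, ordered by decreasing modulus (Simon, 2005, Chapters 1 and 3):
$$\prod_{i\le k}|\lambda_i|\le\prod_{i\le k}s_i,\qquad\det(I-z\mathsf T)=\prod_k(1-z\lambda_k),\qquad|\det(I-\mathsf T)|\le\prod_k(1+s_k).$$
The first shows that the eigenvalues of $P$ also satisfy $|\lambda_k|\le Ce^{-ck^{1/d}}$. With $\Delta(z)=\det(I-zP)$, the formula for a rank-one perturbation gives
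$$\Delta(z)\Gamma(z)=\det(I-zP+f\otimes\ell)-\Delta(z).$$
A rank-one perturbation shifts singular values by at most one index. Consequently $\Delta\Gamma$ is entire and, for $T\ge1$,
$$\sup_{|z|\le e^T}\log|\Delta\Gamma|\le CT+\sum_k\log(1+Ce^{T-ck^{1/d}})\le CT^{d+1}.$$

Take $T=(\log n)^{1/(d+1)}$. Let $Q$ be the product of $1-\lambda_kz$ over the eigenvalues with $e^{-T}/2<|\lambda_k|\le\rho$. Its degree is at most $CT^d$, and $\sum|\lambda_k|\le C$. On $|z|=e^T$, the omitted factors with $|\lambda_k|>\rho$ have modulus at least one. The product of the other omitted factors has modulus at least
$$\exp\Big\{-2\sum_k\min(1,e^T|\lambda_k|)\Big\}\ge e^{-CT^d}.$$
As before, $Q\Gamma$ is holomorphic on $|z|\le e^T$. It is bounded there by $e^{CT^{d+1}}$, so its $k$th coefficient is at most $e^{CT^{d+1}-Tk}$ in modulus. For large $C_0$ this is at most $n^{-1}e^{-T(k-L)}$, and $\deg Q\le J$. ∎

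### A.2 Proof of Theorem 2

**Lemma 1.** *Let $\hat c_k$ be computed from $N$ consecutive iterates started anywhere in $\Theta$, and let $H\le N^{1/4}$. For deterministic $u=(u_0,\ldots,u_H)$,*
$$\Big\|\sum_{k=0}^Hu_k(\hat c_k-c_k)\Big\|_2\le CN^{-1/2}|u|.$$
*For $u=(1,2,\ldots,2)$, the left side is at most $N^{-1/2}(2\sigma^2\sqrt H+C)$.*

*Proof.* Put $\mathsf Y_i=Y_i^\circ-\pi f$, and consider a joint cumulant of four of these variables. Restart the chain from $0$ at the beginning of the largest gap between the four times. The later variables become independent of the earlier ones, which makes the cumulant zero. The original cumulant is therefore $O(\rho^{\rm gap})$, and the fourth cumulants have absolute sum at most $C$.

Let $c_k^\circ=N^{-1}\sum_{i=1}^N\mathsf Y_i\mathsf Y_{i+k}$. We have $\sum_i|Y_i-Y_i^\circ|\le C$, and the sample mean of $\mathsf Y$ has fourth moment $O(N^{-2})$. Hence $\|\hat c_k-c_k^\circ\|_2\le C(k+1)/N$, which is absorbed in both claimed bounds. With $c_{-k}=c_k$,
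$$N\,\mathrm{cov}(c_j^\circ,c_k^\circ)=\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)\big\{c_ic_{i+k-j}+c_{i+k}c_{i-j}+\mathrm{cum}(\mathsf Y_0,\mathsf Y_j,\mathsf Y_i,\mathsf Y_{i+k})\big\}.$$
This symmetric matrix has bounded absolute row sums, which proves the first claim. For the second, sum against $u_ju_k$. Since $\sum_{m\in\mathbb Z}\sum_ic_ic_{i+m}=\sigma^4$ with exponential tails, the first term contributes $4H\sigma^4+O(1)$. The other two contribute $O(1)$. ∎

We now bound the bias. In the convolutions below, all sequences are zero at negative indices. The conditions on $\lambda_i$ in Theorem 1 imply
$$\sum_j|Q_j|\le C,\qquad\inf_{|z|\le\tau}|Q(z)|\ge c.\tag{7}$$
Thus the real part of the coefficient vector of $Q/Q(1)$ is feasible in (5) for large $M$. Put
$$e=\hat a*c,\qquad\delta=n^{-1/2}+\max_{k\le L+J}|\check c_k-c_k|.$$
By (4) and the optimality of $\hat a$, we have $|e_k|\le C\delta$ for $L<k\le L+J$.

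Let $e_k^+=e_k\mathbf 1\{k>L\}$. For $k>L+J$ we have $(Q*e^+)_k=(\hat a*Q*c)_k$, to which (4) applies. Together with the preceding bound, this gives
$$|(Q*e^+)_k|\le C\delta\,\tau^{-(k-L-J)}\qquad\text{for all }k>L.$$
By (7), the coefficients of $1/Q$ are $O(\tau^{-k})$. Inverting the convolution yields $|e_k|\le C\delta(k-L)\tau^{-(k-L-J)}$ for $k>L$.

Since $\sum_j\hat a_j=1$, we have $\sigma^2=2\sum_{k\ge0}e_k-c_0$. Therefore
$$\Big|\sigma^2-c_0-2\sum_{k=1}^{L+2J}w_kc_k\Big|=2\Big|\sum_{k>L+2J}e_k\Big|\le C\delta J\tau^{-J}.$$
Lemma 1 gives $\|\delta\|_2\le Cn^{-1/2}\log n$. As $J\ge\sqrt{\log n}$, the last display is $o(n^{-1/2})$ in $\mathcal L^2$.

Condition on the first block of iterates. The weights become deterministic, with $|w_k|\le M$, and the remaining $N=n-\lfloor n/\log n\rfloor$ iterates form a trajectory started in $\Theta$. Apply Lemma 1 separately to lags up to $L$ and to the other $2J$ lags. We obtain
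$$\|\hat\sigma_n^2-\sigma^2\|_2\le N^{-1/2}(2\sigma^2\sqrt L+C\sqrt J).$$
Squaring and substituting (3) proves both parts. ∎

### A.3 Tilted recursions

Let $K=\lceil\log^2n\rceil$. Fix $q\in(0,1)$, and let $\eta$ be a fixed negative power of $n$. Define
$$\chi(v)=\frac1{1+e^{(v-q)/\eta}},\qquad\bar\chi=\int_0^1\chi,\qquad b=\chi-\bar\chi,\qquad\bar b=\int_0^1b^2.$$
Then $\bar b\to q(1-q)$. Call $v$ *regular* if $|v-q|\ge\eta K$. In that case $\chi(v)=\mathbf 1\{v<q\}+O(n^{-\infty})$.

For small real $a$, let $T(\cdot,a)$ be the quantile function of the density $1+ab$ on $[0,1]$. It solves
$$T=u-a\int_0^Tb.$$
On the strip $|\mathrm{Im}\,v|\le\eta$, the function $\chi$ is holomorphic and $|\chi|\le1$. For complex $|a|\le\eta/4$, the right side is therefore a contraction of the disc $|T-u|\le\eta$ into itself. It follows that
$$Z(u,a):=\chi(T(u,a))\ \text{ is holomorphic in }|a|<\eta/4,\qquad|Z|\le1,\qquad Z(u,0)=\chi(u).\tag{8}$$

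Take $X=(U,W)$, with $U$ uniform on $[0,1]$ and $W$ independent of $U$. Given a base map $\Phi(\theta,\xi,W)$ and a real function $\psi$, define
$$F_X^t(\theta)=\Phi\big(\theta,Z(U,t\psi(\theta)),W\big).\tag{9}$$
Set $V_k=T(U_k,t\psi(\theta_{k-1}))$. Then $\theta_k=\Phi(\theta_{k-1},\chi(V_k),W_k)$. Given the past and $W_k$, the variable $V_k$ has density
$$1+t\psi(\theta_{k-1})b(v).\tag{10}$$

Write $P_t$, $\pi_t$ and $\sigma^2(t)$ for the operator, stationary law and long-run variance of (9). Let $\mathbb E_t^\circ$ refer to the stationary chain and $\mathbb E_t$ to the chain started at $0$. Put
$$h=\sum_{k\ge0}(P_0^kf-\pi_0f),\qquad D_k=h(\theta_k)-P_0h(\theta_{k-1}),\qquad\mathcal M_j=\sum_{k=0}^{j-1}D_{-k},$$
$$\nu(\theta)=\mathbb E_0[D_1^2\mid\theta_0=\theta],\qquad\kappa(\theta)=\mathbb E_0[D_1b(V_1)\mid\theta_0=\theta],$$
$$\mathcal I=\bar b\,\mathbb E_0^\circ\psi(\theta_0)^2,\qquad\beta=2\,\mathbb E_0^\circ[\psi(\theta_0)\kappa(\theta_0)\mathcal M_K].$$
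Under Assumption 1, the functions $h,\nu,\kappa$ are bounded and Lipschitz, uniformly in $n$. From now on, $L$ denotes an integer chosen within each construction.

**Lemma 2.** *Let $L\to\infty$, $L=O(\log n)$ and $t_n=n^{-1/2}L^{-1/4}$. Suppose that (9) is defined and satisfies Assumption 1 for $|t|\le t_n$. Suppose also that $|\psi|\le n^{1/10}$ and $\mathrm{Lip}(\psi)\le n$ on $\Theta$, and that $\mathcal I\asymp\beta\asymp L$.*

*(i) We have $\sigma^2(t)=\sigma^2(0)+o(1)$ uniformly in $|t|\le t_n$. Every estimator based on $\theta_1,\ldots,\theta_n$ satisfies*
$$\sup_{|t|\le t_n}\mathbb E_t\{\tilde\sigma^2-\sigma^2(t)\}^2\ge(1-o(1))\frac{\beta^2}{n\mathcal I}.$$

*(ii) Let $\tilde F^t$ be another family satisfying Assumption 1. Suppose that, for all $N\le n$ and $|t|\le t_n$, the laws of $(Y_1,\ldots,Y_N)$ under $F^t$ and $\tilde F^t$ are within $\sqrt N\,n^{-0.55}$ in total variation. Then the bound in (i) holds for $\tilde F^t$ and estimators based on $Y_1,\ldots,Y_n$. The same statement holds with $\theta$ in place of $Y$.*

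*Proof.* Let $\varphi$ be a function of at most $K+1$ consecutive iterates, bounded by $n^{1/4}$ and $n^2$-Lipschitz. Restarting the chain from $0$, $K$ steps before the first of these iterates, changes $\varphi$ by $O(n^{-\infty})$. By (10), replacing $t$ with $0$ changes each transition by at most $n^{-2/5}$ in total variation. Thus
$$\mathbb E_t^\circ\varphi=\mathbb E_0^\circ\varphi+o(1).\tag{11}$$
The same holds for $\mathbb E_t\varphi$ if all time indices are at least $K$. In particular, $\pi_t|\psi|=O(\sqrt L)$.

Since $D_k=h(\theta_k)-h(\theta_{k-1})+Y_{k-1}-\pi_0f$, the sequences $D$ and $Y$ have the same long-run variance for every $t$. By (10),
$$\mathbb E_t^\circ[D_1\mid\text{past}]=t\psi(\theta_0)\kappa(\theta_0).$$
Hence $(\mathbb E_t^\circ D_1)^2=O(n^{-4/5})$. Summing the covariances of $D$ and using (11),
$$\sigma^2(t)=\mathbb E_t^\circ D_1^2+2t\,\mathbb E_t^\circ[\psi(\theta_0)\kappa(\theta_0)\mathcal M_K]+o(n^{-1/2})=\mathbb E_t^\circ D_1^2+\beta t+o(n^{-1/2}).$$

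Next, $\mathbb E_t^\circ D_1^2=\pi_t\nu+O(|t|\pi_t|\psi|)$ and $\pi_0\nu=\sigma^2(0)$. With the bounded function $\hat\nu=\sum_{k\ge0}(P_0^k\nu-\pi_0\nu)$,
$$\pi_t\nu-\pi_0\nu=\pi_t(P_t-P_0)\hat\nu=O(|t|\pi_t|\psi|).$$
Therefore
$$\sigma^2(t)=\sigma^2(0)+\beta t+O(L^{1/4}n^{-1/2}).\tag{12}$$

Reveal $(V_k,W_k)_{k\le n}$ to the estimator. The iterates are functions of these variables that do not involve $t$. By (10) and (11), the Fisher information is
$$\sum_{k=1}^n\mathbb E_t\Big[\psi(\theta_{k-1})^2\int_0^1\frac{b(v)^2\,dv}{1+t\psi(\theta_{k-1})b(v)}\Big]\le(1+o(1))n\mathcal I.$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the averaged Fisher information and the information of the prior. The squared-cosine prior on $[-t_n,t_n]$ has information $\pi^2/t_n^2=o(nL)$. So every estimator of $t$ has maximal MSE at least $(1-o(1))/(n\mathcal I)$.

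Apply this to $(\tilde\sigma^2-\sigma^2(0))/\beta$, clipped to $[-t_n,t_n]$. The remainder in (12) is $o(\beta/\sqrt{n\mathcal I})$, so Minkowski's inequality gives (i).

For (ii), in either family the long-run variance equals
$$\mathrm{var}(Y_K)+2\sum_{k=1}^K\mathrm{cov}(Y_K,Y_{K+k})+O(n^{-\infty}).$$
The two long-run variances thus differ by $O(K^{3/2}n^{-0.55})$, and (12) also holds for $\tilde F^t$. The risk of the clipped estimator changes by at most $4t_n^2n^{-0.05}=o(1/(n\mathcal I))$. ∎

### A.4 Proof of Theorem 3

It suffices to treat $d=1$, since the update may send all other coordinates to zero. Fix $\lambda\in(0,\rho)$ and small $q,\epsilon_0>0$. Put $\delta=\lambda(1-\lambda)$, $\eta=n^{-\epsilon_0}$ and
$$\phi_0(\theta)=\lambda\theta,\qquad\phi_1(\theta)=\delta\theta+\frac{1-\delta}2,\qquad\Phi(\theta,\xi)=(1-\xi)\phi_0(\theta)+\xi\phi_1(\theta).$$
At $t=0$ this is SGD for a quadratic loss. Both maps preserve $[-1,1]$ and $\mathcal C=[0,1/2]$. Their images of $\mathcal C$ are separated by a gap $g_0=(1-\lambda)^2/2$. Set
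$$L=\Big\lfloor\frac{(1/2-2\epsilon_0)\log n}{s\{\log(1/\lambda)+2q\log(1/\delta)\}}\Big\rfloor,\qquad\varrho=\lambda^L\delta^{2qL},$$
so that $\varrho^{-s}\le n^{1/2-2\epsilon_0}$.

Because $\Phi$ is affine in $\theta$, so is $h$. Direct calculation gives
$$D_k=w(\theta_{k-1})b(V_k),\qquad w=\frac{\phi_1-\phi_0}{1-\lambda+(\lambda-\delta)\bar\chi},\qquad\nu=\bar bw^2,\qquad\kappa=\bar bw.$$
Since $w\ge g_0$ on $\mathcal C$, we have $\sigma^2(0)\ge c$.

*Step 1: reading the past.* For a word $\omega=(\omega_{1-L},\ldots,\omega_0)\in\{0,1\}^L$, let
$$\mathcal C_\omega=\phi_{\omega_0}\circ\cdots\circ\phi_{\omega_{1-L}}(\mathcal C),\qquad S_\omega=\sum_{i=1-L}^0w(y_{i-1})(\omega_i-\bar\chi),$$
where $y_{-L}=0$ and $y_i=\phi_{\omega_i}(y_{i-1})$. Call $\omega$ typical if it has at most $2qL$ ones.

A typical $\mathcal C_\omega$ is at distance at least $g_0\varrho$ from every other $\mathcal C_{\omega'}$. Indeed, the most recent letter at which the words differ creates a gap $g_0$, and the later maps have total slope at least $\varrho$.

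Using bump functions, choose a smooth $S$ that equals $S_\omega$ within $g_0\varrho/4$ of each typical $\mathcal C_\omega$ and vanishes outside the $g_0\varrho/2$-neighborhoods of these intervals. We can arrange that its $j$th derivative is at most $CL\varrho^{-j}$ for $0\le j\le s$. Take $\psi=wS$.

By (8), Cauchy's estimates and the chain rule,
$$\|F_X^t-F_X^0\|_{C^s}\le C|t|L\eta^{-1}\varrho^{-s}\le CLn^{-\epsilon_0}.$$
Also, $F_X^t(\theta)$ is a convex combination of $\phi_0(\theta)$ and $\phi_1(\theta)$. Every continuous map on the line is a gradient. Hence these recursions belong to $\mathcal P_s$ for large $n$, and $\psi$ meets the bounds in Lemma 2.

*Step 2: computing $\mathcal I$ and $\beta$.* Work with the stationary chain at $t=0$. Put $\omega_i=\mathbf 1\{V_i<q\}$ and $S^*=S_\omega\mathbf 1\{\omega\text{ typical}\}$. Except with probability $O(\eta KL)$, all of $V_{1-L},\ldots,V_0$ are regular. In that case $\theta_0$ is within $O(n^{-\infty})$ of $\mathcal C_\omega$, so $S(\theta_0)=S^*$. Moreover, $|\theta_i-y_i|\le\lambda^{i+L}+O(n^{-\infty})$, so $|S_\omega-\mathcal M_L|\le C$. The word is atypical with probability at most $e^{-cL}$. Thus
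$$\|S(\theta_0)-S^*\|_2=O(n^{-\epsilon_0/3}),\qquad\|S^*-\mathcal M_L\|_2=O(1).\tag{13}$$

For each $j$, the variable $\nu(\theta_0)$ is within $C\rho^j$ of its conditional expectation given $V_{1-j},\ldots,V_0$. That conditional expectation has mean $\sigma^2(0)$ and is independent of $\mathcal M_L-\mathcal M_j$. The $D_k$ are martingale differences with variance $\sigma^2(0)$. Taking $j=\lceil\sqrt L\rceil$ gives
$$\mathbb E_0^\circ[\nu(\theta_0)\mathcal M_L^2]=\sigma^4(0)L+o(L).$$
The same approximation with $j=L$ gives $\mathbb E_0^\circ[\nu(\theta_0)S^*(\mathcal M_K-\mathcal M_L)]=o(1)$. Since $\bar b\psi^2=\nu S^2$ and $\psi\kappa=\nu S$, (13) yields
$$\mathcal I=(1+o(1))\sigma^4(0)L,\qquad\beta=(2+o(1))\sigma^4(0)L.$$

Lemma 2(i) bounds the maximal risk below by $(4-o(1))\sigma^4(0)L/n$, and $\sigma^2(t)/\sigma^2(0)\to1$. Taking $\lambda$ close to $\rho$ and $q,\epsilon_0$ small proves the theorem. ∎

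### A.5 Proof of Theorem 4

Bump functions are now unavailable. We use a recursion that is reset about every $L$ steps, so that only $L$ locations have to be distinguished. Fix distinct primes $p_1,\ldots,p_m$, and put $\lambda_i=1/p_i$ and $o_j=(\lambda_1^j,\ldots,\lambda_m^j)$.

**Lemma 3** (Polynomial indicators). *Fix $a\in(0,1)$ and $R\ge2$. There is $c>0$ such that, for large $n$ and $L=\lfloor c(\log n)^{m/(m+1)}\rfloor$, there are real polynomials $E_1,\ldots,E_L$ on $\mathbb C^m$ with*
$$|E_j|\le n^a\quad\text{on the polydisc of radius }R,$$
$$|E_j(z)-\mathbf 1\{i=j\}|\le n^{-10}\quad\text{whenever }i\ge1\text{ and }|z-o_i|\le n^{-a}.$$

*Proof.* Put $k=\lceil21/a\rceil$, $a'=a/(2k)$ and $N=\lceil6/a'\rceil L$. Choose $N$ distinct multi-indices $\alpha$ with entries at most $N^{1/m}$. By unique factorization, the numbers $\zeta_\alpha=\prod_i\lambda_i^{\alpha_i}$ are reciprocals of distinct integers not exceeding $\exp(CN^{1/m})$. They are therefore separated by at least $\exp(-CN^{1/m})$.

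Fix $j\le L$. Let $u_\alpha\zeta_\alpha$ be the coefficient of $x^{j-1}$ in the Lagrange basis polynomial of the node $\zeta_\alpha$. Interpolating $x^{i-1}$ at these nodes shows that
$$\sum_\alpha u_\alpha\zeta_\alpha^i=\mathbf 1\{i=j\},\qquad1\le i\le N.$$
The separation of the nodes gives $\sum_\alpha|u_\alpha|\le\exp(CN^{1+1/m})\le n^{a'/3}$, if $c$ is small. Define
$$e_j(z)=(z^{(1)}/\lambda_1^j)^H\sum_\alpha u_\alpha z^\alpha,\qquad H=\Big\lfloor\frac{a'\log n}{3L\log p_1}\Big\rfloor.$$
Its degree is $o(\log n)$, so $|e_j|\le n^{2a'/3+o(1)}\le n^{a'}$ on the polydisc. We have $e_j(o_i)=\mathbf 1\{i=j\}$ for $i\le N$. For $i>N$,
$$|e_j(o_i)|\le n^{a'/3}p_1^{-(N-L)H}\le n^{-1}.$$
By Cauchy's estimate, $|e_j(z)-\mathbf 1\{i=j\}|\le n^{-a/2}$ whenever $|z-o_i|\le n^{-a}$.

Finally, let $E_j=\mathcal B\circ e_j$, where $\mathcal B(x)$ is proportional to $\int_0^x\{v(1-v)\}^{k-1}dv$ and $\mathcal B(1)=1$. This polynomial has degree $2k-1$. It satisfies $\mathcal B(x)=O(x^k)$ at $0$ and $\mathcal B(x)-1=O((x-1)^k)$ at $1$. Both claims follow. ∎

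*Step 1: the recursion.* Take $m=d$, $q=1/2$, $\eta=n^{-1/5}$, $a=1/100$ and $\varepsilon=n^{-a}$. Define
$$z(\theta)=\big((\theta^{(1)})^2-\tfrac14,\ \theta^{(2)},\ldots,\theta^{(d)}\big).$$
Apply Lemma 3 with a polydisc containing $z(\Omega_{2r})$. Let $W$ be Bernoulli$(1/L)$, and put
$$y=\begin{cases}o_1,&W=1,\\\big(\lambda_1(1+\varepsilon\theta^{(1)})z^{(1)}(\theta),\ \lambda_2\theta^{(2)},\ldots,\lambda_d\theta^{(d)}\big),&W=0,\end{cases}$$
$$\Phi(\theta,\xi,W)=\Big((2\xi-1)\sqrt{\tfrac14+y^{(1)}},\ y^{(2)},\ldots,y^{(d)}\Big).$$
Fix the primes so large that $|y|\le1/10$ on $\Omega_{2r}$ and that $\Phi$ is $(\rho/2)$-Lipschitz on $\Theta$ for $\xi\in[0,1]$. Then $\Phi$ is holomorphic and bounded by $3/4$ on $\Omega_{2r}$. Let
$$\psi(\theta)=\varepsilon^{-1}\sum_{j=1}^LE_j(z(\theta))\{\lambda_1^{-j}z^{(1)}(\theta)-1\}.$$
On $\Omega_{2r}$ we have $|\psi|\le n^{0.03}$. By (8), $|F_X^t-F_X^0|\le Cn^{-0.27}$ there. So (9) satisfies Assumptions 1 and 3 for large $n$, and $\psi$ meets the bounds in Lemma 2.

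*Step 2: computing $\mathcal I$ and $\beta$.* Work with the stationary chain at $t=0$. By symmetry, $2\chi-1=2b$. Conditionally on all the $W_k$, the $Y_k$ are therefore martingale differences with conditional variances in $[c,1]$. In particular, $h=f$ and $D_k=Y_k$.

Let $A=\min\{j\ge1:W_{1-j}=1\}$. Except with probability $O(\eta K^2)$, all of $V_{1-K},\ldots,V_0$ are regular. On this event $z(\theta_k)=y(\theta_{k-1},W_k)+O(n^{-\infty})$ at each of these steps. Consequently,
$$z^{(1)}(\theta_0)=\lambda_1^A\prod_{i=1}^{A-1}(1+\varepsilon Y_{-i})+O(n^{-\infty}),\qquad z^{(i)}(\theta_0)=\lambda_i^A\quad(i\ge2).$$
If $A>K$, both sides of the first identity are $O(n^{-\infty})$. Thus $|z(\theta_0)-o_A|\le\varepsilon$, and Lemma 3 gives
$$\psi(\theta_0)=S+O(\varepsilon L^2),\qquad S=\mathbf 1\{A\le L\}\sum_{i=1}^{A-1}Y_{-i}.$$
Including the exceptional event, $\|\psi(\theta_0)-S\|_2=O(n^{-a/2})$.

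Here $\kappa(\theta)=2\bar b\,\mathbb E_W(1/4+y^{(1)})^{1/2}$. On the regular event, $\kappa(\theta_0)=\kappa_A+O(\varepsilon)$ for deterministic numbers $\kappa_j\in[c,C]$. Since $A$ is geometric with mean $L$, conditional orthogonality gives
$$\mathbb E_0^\circ S^2\asymp\mathbb E[(A-1)\mathbf 1\{A\le L\}]\asymp L,\qquad\beta=2\,\mathbb E_0^\circ[\kappa_AS^2]+o(1)\asymp L.$$
Hence $\mathcal I\asymp\beta\asymp L$. For $d=1$, Lemma 2(i) now proves part (i).

*Step 3: making the update a gradient.* Let $d\ge2$. Each component of $F_X^0$ depends only on its own coordinate, so $F_X^0$ is a gradient map. The perturbation $F_X^t-F_X^0$ has only a first component, which we call $\Xi$. Define
$$\Psi(\theta)=\int_0^{\theta^{(1)}}\Xi(u,\theta^{(2)},\ldots,\theta^{(d)})\,du,\qquad\tilde F_X^t=F_X^0+\nabla\Psi.$$
The segment of integration stays in $\Omega_{2r}$, so $|\Psi|\le Cn^{-0.27}$ there. By Cauchy's estimates, $\tilde F_X^t$ satisfies Assumptions 1 and 3. Being a gradient map, it has the form (1) for a problem in $\mathcal P_{\rm an}$. Its first component equals that of $F_X^t$.

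Let $\tilde\theta_k$ be its iterates, and put $V_k=T(U_k,t\psi(\tilde\theta_{k-1}))$. Since $T(\cdot,a)$ is invertible, $\tilde\theta_k$ is a function of $(V_i,W_i)_{i\le k}$ for fixed $t$. From the same variables, build $\theta_k=\Phi(\theta_{k-1},\chi(V_k),W_k)$. The sequences $\theta_k$ and $\tilde\theta_k$ have identical first coordinates.

Suppose that $V_k$ is regular. Every value of $T(U_k,\cdot)$ on the disc in (8) is within $2\eta$ of $V_k$. Hence $Z(U_k,\cdot)$ is constant up to $O(n^{-\infty})$, and $\nabla\Psi=O(n^{-\infty})$ at that step. By contraction, $|\tilde\theta_k-\theta_k|=O(n^{-\infty})$ unless one of the last $K$ values of $V$ is irregular. That event has probability $O(\eta K^2)$, so under $\tilde F^t$,
$$\mathbb E\{\psi(\tilde\theta_k)-\psi(\theta_k)\}^2\le Cn^{0.06}\eta K^2=o(n^{-0.1}).$$

The conditional densities of $V_{k+1}$ in the two models are $1+t\psi(\tilde\theta_k)b$ and $1+t\psi(\theta_k)b$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(V_k,W_k)_{k\le N}$ is at most
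$$CNt^2\cdot o(n^{-0.1})=o(Nn^{-1.1}).$$
In both models $(Y_1,\ldots,Y_N)$ is the same function of these variables. Pinsker's inequality and Lemma 2(ii) give a maximal risk of at least $cL/n$, which proves part (i).

*Step 4: observing all coordinates.* For part (ii), apply Lemma 3 with $m=d-1$ to the coordinates $2,\ldots,d$, and use these polynomials in $\psi$. Now $L\asymp(\log n)^{(d-1)/d}$. Add independent uniform noise on $[-n^{-2},n^{-2}]^{d-1}$ to the last $d-1$ components of $\Phi$, and regard it as part of $W$. It moves those coordinates by only $O(n^{-2})$, so Steps 1 and 2 remain valid. Define $\tilde F^t$ as in Step 3.

Let $\mathcal S$ consist of the $\theta\in\Theta$ whose last $d-1$ coordinates are within $1/n$ of the closure of $\{(\lambda_2^j,\ldots,\lambda_d^j):j\ge1\}$. This set contains $0$. Lemma 3 and Cauchy's estimate give $|\partial_i\psi|\le n^{-9}$ on $\mathcal S$ for $i\ge2$. Hence $|\tilde F_X^t-F_X^t|\le Cn^{-9}$ on $\mathcal S$, and both maps preserve $\mathcal S$.

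The difference of the two maps lies in the last $d-1$ coordinates and does not depend on the added uniform noise. The two transition kernels on $\mathcal S$ are thus within $Cn^{-7}$ in total variation. Lemma 2(ii), with $\theta$ in place of $Y$, completes the proof. ∎

### A.6 Proof of Proposition 1

Put $\zeta_k=(Y_k-Y_k')/\{p(1-p)^{k-k^*}\}$. Since $\rho<1-p$, we have $|\zeta_k|\le2/p$. Replacing $\bar Y_n$ by $\pi f$ therefore changes the estimator by $O(n^{-1/2})$ in $\mathcal L^2$.

In the stationary version, $k-k^*=j$ with probability $p(1-p)^j$. Given this event, $Y'_k$ is independent of $Y_{k-j}$. Hence
$$\mathbb E[(Y_{k^*}-\pi f)\zeta_k]=\sum_{j\ge0}c_j.$$
Now change all inputs before time $k-i$. If $k-k^*\le i/2$, the summand changes by $O(\rho^{i/2})$. The opposite event has probability at most $(1-p)^{i/2}$. So the bounded summands have geometrically decaying covariances and initialization bias, and their average has MSE $O(1/n)$. Lemma 1 handles the sample variance. ∎
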